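# Extrapolating Additive Latent Shifts of a Nearly Gaussian Base Takes Exponentially Many Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of unseen perturbations when perturbations shift a latent variable additively and an unknown nonlinear decoder produces the measurements. For a Gaussian latent variable in $\mathbb R^d$, von Kügelgen et al. showed that $d+1$ environments can suffice, and suggested that Gaussianity may be dispensable. We determine the cost of relaxing it. Suppose that the Hessian of the negative latent log-density is within a fixed $\epsilon\in(0,1)$ of the identity. For orthonormal perturbation effects, the number of environments needed is then $(1-\epsilon^2)^{-d/4}$, up to a factor polynomial in $d$. The lower bound holds for every design and every perturbation matrix, even if the matrix and the latent distribution are known. The upper bound assumes nothing about the latent distribution of the fitted model. Knockout designs of order $m$ tolerate $\epsilon$ of order $(d/m+\log m)^{-1/2}$ and no more. The conflicting predictions can be almost mutually singular at effect sizes that do not grow with $d$.

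## 1 Introduction

A combinatorial perturbation screen measures few of the possible conditions and relies on a model to predict the rest. The value of an extrapolation guarantee therefore depends on how many conditions it requires.

Von Kügelgen et al. [1] give a very economical guarantee. If perturbations add shifts to a Gaussian latent variable and the observed shifts affinely span the latent space, then the outcome of every affine combination of the training perturbations is determined. They leave open whether Gaussianity is necessary, and they conjecture an extension to other exponential families [1, §8]. Their estimator does not enforce a Gaussian latent distribution.

**Motivating example.** One experiment in [1] uses 105 gene perturbations and a latent space of dimension 105. Suppose that the 105 effects are orthonormal. With a Gaussian base distribution, the control and the single perturbations determine all combinations. Now let the curvature of the base log-density vary by 20%. Then the control, all singles and 5459 of the 5460 doubles can fail to determine the last double (Ex. 4.8).

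**Overview and main contributions.** We consider base distributions whose log-density has curvature within $\epsilon$ of the Gaussian one (§3). Extrapolation turns out to be governed by the directions of the secants between training shifts. It can fail if some plane is nearly orthogonal to all secants (Thm. 4.2). If no line is, then a few translates of the design guarantee it (Thm. 4.3). The two criteria have the same threshold $\epsilon$, which gives our main result (Thm. 4.4): the optimal number of environments $N(d,\epsilon)$ satisfies
$$\log N(d,\epsilon)=\frac d4\log\frac1{1-\epsilon^2}+O\Big(\log\frac d{1-\epsilon}\Big).$$
We then find the tolerance of knockout designs of each order (Thm. 4.7) and show that large errors occur at bounded effect sizes (Thm. 4.9). Finally, we give an exponential family for which $2^d-1$ combinations do not determine the last one (Prop. 4.10).

**Notation.** Throughout, $d\ge4$. We write $\|\cdot\|$ for Euclidean and operator norms, $e_i$ for the standard basis vectors, and $B(z,r)$ for an open ball. The orthogonal projection onto $V$ is $\Pi_V$. Pushforwards are written $f_\#P$, and $P_w$ is the law of $Z+w$ for $Z\sim P$. Total variation distance, $\mathrm{TV}$, takes values in $[0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

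## 2 Problem setting: Extrapolation from a finite design

**Data.** An environment has a label $a\in\mathbb R^K$ that lists the doses of $K$ elementary perturbations. A *design* is a nonempty finite set $\mathcal A\subset\mathbb R^K$. For each $a\in\mathcal A$, we are given the exact distribution of a measurement $X\in\mathbb R^{d_X}$.

**Task.** We want the distribution of $X$ at a label $a_{\rm test}\notin\mathcal A$. Two models *agree at* $a$ if they give $X$ the same distribution there. An extrapolation guarantee says that agreement on $\mathcal A$ forces agreement at $a_{\rm test}$.

## 3 Model: Additive shifts of a nearly Gaussian base

Following [1], a *model* $(f,W,P)$ consists of a decoder $f:\mathbb R^d\to\mathbb R^{d_X}$, a perturbation matrix $W\in\mathbb R^{d\times K}$ and a base distribution $P$ on $\mathbb R^d$. At label $a$ it generates
$$X=f(Z+Wa),\qquad Z\sim P.$$
Decoders are continuous and injective.

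For $\epsilon\in[0,1)$, let $\mathcal P_\epsilon$ be the set of distributions with density proportional to $e^{-\psi}$, where
$$\psi\in C^\infty(\mathbb R^d),\qquad \|\nabla^2\psi(z)-I\|\le\epsilon\quad\text{for all }z.$$
These distributions are strongly log-concave and have full support. The class $\mathcal P_0$ consists of the Gaussians with identity covariance. For that class and $C^2$-diffeomorphic decoders, [1, Thms. 4.1 and 4.7] give extrapolation to the affine hull of $\mathcal A$ whenever $W\mathcal A$ affinely spans $\mathbb R^d$. This spanning condition is called *sufficient diversity*.

Our negative results all take the following form.

**Definition 3.1 (Ambiguity).** Given $W$, $P$ and $\mathcal A$, the label $a_{\rm test}$ is *ambiguous with gap* $\delta>0$ if some $C^2$-diffeomorphism $h$ of $\mathbb R^d$ satisfies
$$h_\#P_{Wa}=P_{Wa}\ \text{ for all }a\in\mathcal A,\qquad \mathrm{TV}\big(h_\#P_{Wa_{\rm test}},P_{Wa_{\rm test}}\big)=\delta .$$

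For every decoder $f$, the models $(f,W,P)$ and $(f\circ h,W,P)$ then generate identically distributed training data. Any predictor has expected TV error at least $\delta/2$ under one of them, at every sample size and even if it knows $W$ and $P$.

## 4 Theoretical results

The proofs are in Appendix A.

### 4.1 Secants govern extrapolation

**Definition 4.1 (Secant coverage).** For a finite set $S\subset\mathbb R^d$ and $k\in\{1,2\}$, let
$$\sigma_k(S)=\min_{\dim V=k}\ \max_{s\ne t\in S}\frac{\|\Pi_V(s-t)\|}{\|s-t\|},$$
with $\sigma_k(S)=0$ if $S$ is a single point.

Sufficient diversity is the condition $\sigma_1(W\mathcal A)>0$. For $\mathcal P_\epsilon$, the relevant threshold moves from $0$ to $\epsilon$.

**Theorem 4.2 (Failure below the threshold).** *Let $\epsilon\in(0,1)$ and $S=W\mathcal A$, and suppose that $w_*=Wa_{\rm test}\notin S$.*

*(a) If $\sigma_2(S)<\epsilon$, then $a_{\rm test}$ is ambiguous for some $P\in\mathcal P_\epsilon$.*

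*(b) If $\gamma=\epsilon-\sigma_2(S\cup\{w_*\})>0$ and the points of $S\cup\{w_*\}$ are at least $\Delta$ apart, then the gap can be made at least*
$$1-\frac{Cd}{(1-\epsilon)\gamma^2\Delta^2}.$$

Secant coverage is invariant under scaling. The gap in (b) therefore tends to 1 when $W$ is scaled up.

**Theorem 4.3 (Extrapolation above the threshold).** *Let $(f,W,P)$ and $(\tilde f,\tilde W,\tilde P)$ be models with $P\in\mathcal P_\epsilon$ and $\tilde P$ arbitrary. Let $\mathcal C,\mathcal B\subset\mathbb R^K$ be finite, and assume:*

*(i) **[coverage]** $\sigma_1(W\mathcal C)>\epsilon$;*

*(ii) **[translates]** the models agree on $\mathcal C\cup(\mathcal C+\mathcal B)$.*

*Then they agree on $\mathcal C+\Gamma$, where $\Gamma$ is the closure of the additive group generated by $\mathcal B$. If $\Gamma=\mathbb R^K$, there are an invertible matrix $Q$ and a vector $q$ such that $\tilde W=QW$ and $f(z)=\tilde f(Qz+q)$ for all $z$.*

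### 4.2 From secants to the number of environments

Take $K=d$, and consider the models with $W$ orthogonal and $P\in\mathcal P_\epsilon$. Let $N(d,\epsilon)$ be the smallest size of a design on which agreement of two such models implies agreement at every label.

**Theorem 4.4 (Optimal number of environments).** *For all $\epsilon\in(0,1)$,*
$$(1-\epsilon^2)^{-(d-2)/4}\;<\;N(d,\epsilon)\;\le\;Cd^5\,(1-\epsilon^2)^{-(d+3)/4}.$$
*Both bounds hold in a stronger form.*

*(a) Let $K$ and $W$ be arbitrary, and let $|\mathcal A|\le(1-\epsilon^2)^{-(d-2)/4}$. Then every label with $Wa_{\rm test}\notin W\mathcal A$ satisfies $\sigma_2(W\mathcal A\cup\{Wa_{\rm test}\})<\epsilon$, so both parts of Thm. 4.2 apply to it.*

*(b) There is a design of size at most $Cd^5(1-\epsilon^2)^{-(d+3)/4}$ with the following property. If a model with $W$ orthogonal and $P\in\mathcal P_\epsilon$ agrees on it with any other model, then the two agree at every label, and their decoders differ by an affine change of latent coordinates.*

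**Remark 4.5 (How far Gaussianity can be relaxed).** A design with $N$ environments guarantees extrapolation to no new shift once $\epsilon\ge2\sqrt{\log N/(d-2)}$. By (b), this order is optimal for large $d$ and $d^6\le N\le e^d$. Orthogonality in (b) lets us choose the design without knowing $W$. For a known $W$ of rank $d$, the same proof gives a design of size at most $CKd^4(1-\epsilon^2)^{-(d+3)/4}$.

**Remark 4.6 (Consequence for estimation).** Use either model following Defn. 3.1, with its inverse decoder as encoder, in the perturbation distribution autoencoder of [1]. Both choices minimize its population objective and reconstruct perfectly. They also have the same base distribution, so a correctly specified latent prior cannot separate them.

### 4.3 Knockout designs

Knockout screens have binary labels. Let $\mathcal H_m$ be the set of labels in $\{0,1\}^d$ with at most $m$ ones, and put
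$$\tau(d,m)=(d/m+\log m)^{-1/2}.$$

**Theorem 4.7 (Tolerance at order $m$).** *Let $K=d$ and $2\le m\le d$, and let $W$ be a positive multiple of an orthogonal matrix.*

*(a) If $10\,\tau(d,m)\le\epsilon<1$ and $\mathcal A\subseteq\mathcal H_m$, then each label outside $\mathcal A$ is ambiguous for some $P\in\mathcal P_\epsilon$.*

*(b) Let $\epsilon\le\tau(d,m)/2$ and $P\in\mathcal P_\epsilon$. Suppose that $(f,W,P)$ agrees on $\mathcal H_m$ with another model, and that both decoders are homeomorphisms onto the same set. Then the models agree on $\mathbb Z^d$.*

Singles and doubles thus tolerate $\epsilon$ of order $d^{-1/2}$. At the other extreme, $\tau(d,d)\to0$. So for each fixed $\epsilon$ and all large $d$, even $2^d-1$ combinations need not determine the remaining one.

**Example 4.8 (Singles and doubles).** Let $d=105$ and $W=I$. Let $V$ be spanned by the indicators of two disjoint blocks of 52 coordinates. A difference $x$ of two labels in $\mathcal H_2$ has block sums $s_1,s_2$ with $|s_i|\le2$ and $|s_1|+|s_2|\le\|x\|^2$. Hence $\|\Pi_Vx\|^2=(s_1^2+s_2^2)/52\le\|x\|^2/26$. This gives $\sigma_2(\mathcal H_2)<0.2$, and Thm. 4.2(a) proves the claim in §1.

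Thm. 4.2(b) obtains a large gap from shifts whose separation grows with $d$. For knockouts, a bounded effect size is enough.

**Theorem 4.9 (Large errors at bounded effect size).** *Let $\epsilon\in(0,1/2]$, $K=d\ge C/\epsilon^2$ and $W=RI$ with $R\ge C/\epsilon$. Let*
$$\mathcal A=\{a\in\mathbb Z^d:\ \|a\|^2\le c\,\epsilon^2d,\ (a_1,a_2)\ne(1,1)\}.$$
*For some $P\in\mathcal P_\epsilon$, the double knockout $e_1+e_2$ is ambiguous with gap at least $1-C/(\epsilon R)^2$.*

This design contains every knockout of order at most $c\epsilon^2d$ that avoids the test pair. The Kullback–Leibler divergence of the test distribution from either of its two single knockouts is at most $(1+\epsilon)R^2/2$, whatever the dimension.

### 4.4 An exponential family

The base distributions above are built for the given design. If the perturbation matrix is chosen adversarially instead, a fixed classical distribution suffices.

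**Proposition 4.10 (Log-gamma base).** *Let $P$ be the law of $(\log G_1,\dots,\log G_d)$, where the $G_j$ are independent $\mathrm{Gamma}(\kappa,1)$ variables and $\kappa>3$. For each $a_{\rm test}\in\{0,1\}^d$, there is an invertible $W$ for which $a_{\rm test}$ is ambiguous given all other $2^d-1$ binary labels.*

This base is analytic and log-concave, has independent coordinates, and its translates form a $d$-parameter exponential family. Sufficient diversity holds. The theorems of [1] therefore do not extend to all exponential families under their present diversity condition.

## 5 Related work

**Extrapolation with latent shifts.** Saengkyongam et al. [2] obtain affine identifiability for non-Gaussian analytic bases. They need the training labels to fill an open set. Yi et al. [3] characterize extrapolation through log-density ratios and recover the guarantee of [1]. Their algebraic criterion requires these ratios to be affine in a fixed finite-dimensional feature of the label. We are not aware of an earlier matching pair of bounds on the number of shift environments for a nonparametric class of bases.

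**Identifiability from multiple environments.** Khemakhem et al. [4] identify exponential-family latent variables under a rank condition on the natural parameters. Prop. 4.10 works by making that condition fail while the shifts have full rank. The fact that indeterminacies preserve density ratios appears in [3, 5]. Deriving affine identifiability from equivariance under translations follows Ahuja et al. [6]. Radius-dependent rotations have been used to show non-identifiability since Hyvärinen and Pajunen [7]. Our construction makes one such rotation preserve exponentially many translates of a single nearly Gaussian density.

**Geometric tools.** The constant in our lower bound relies on Wells's sharp extension theorem [8, 9]. We also use a random projection in the manner of Johnson and Lindenstrauss [10], random coverings of the sphere as in Rogers [11], and an observation of Brown and Kister [12] about fixed-point sets.

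## 6 Discussion, limitations, and future work

**Interpretation of results.** For a Gaussian base, log-density ratios are linear, so a spanning set of shifts reveals the whole latent vector. With curvature error $\epsilon$, a pair of environments is only sure to detect displacements whose correlation with its secant exceeds $\epsilon$. The secants must then cover the sphere. This takes about $(1-\epsilon^2)^{-d/2}$ secants, and the square root of that many environments.

**Worst case and typical case.** Our lower bounds concern guarantees that hold for a whole class of bases. They do not exclude small designs for generic bases or for particular parametric families. Our upper bounds concern exact distributions and give no sample complexity.

**Open questions.** We have not determined the polynomial factor in Thm. 4.4. We also do not know whether its exponent changes when the base is required to be analytic.

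## Appendix A: Proofs

### A.1 Preliminaries

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Given a plane $V$, write $\Pi=\Pi_V$ and $\Pi^\perp=I-\Pi$. Let $O_\theta$ rotate $V$ by the angle $\theta$ and fix $V^\perp$.

Adding one vector to all training and test shifts does not affect ambiguity, because we can conjugate $h$ by that translation.

**Second moments.** Let $\psi$ be smooth on $\mathbb R^k$ with bounded Hessian $\nabla^2\psi\succeq\lambda I$, $\lambda>0$, and minimizer $z_0$. Let $Z$ have density proportional to $e^{-\psi}$. Integration by parts gives $\mathbb E\langle\nabla\psi(Z),Z-z_0\rangle=k$, so
$$\mathbb E\|Z-z_0\|^2\le k/\lambda.\tag{A.1}$$

**Density ratios** (cf. [3, 5]). Let $T$ be an injective Borel map, defined almost everywhere, that preserves two equivalent probability measures $\nu,\nu'$. Then $\ell=d\nu/d\nu'$ satisfies
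$$\ell\circ T=\ell\quad\text{almost everywhere}.\tag{A.2}$$
Indeed, for Borel $E$ in the domain, $T(E)$ is Borel, and
$$\int_E\ell\,d\nu'=\nu(E)=\nu(T(E))=\int_{T(E)}\ell\,d\nu'=\int_E\ell\circ T\,d\nu'.$$

**Wells's theorem** ([8]; [9, Thm. 3.4]). Let $E\subset\mathbb R^d$, $u:E\to\mathbb R$, $G:E\to\mathbb R^d$ and $\epsilon>0$. Suppose that for all $x,y\in E$,
$$u(y)-u(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\frac\epsilon4\|x-y\|^2-\frac1{4\epsilon}\|G(x)-G(y)\|^2.\tag{A.3}$$
Then $u$ has a $C^1$ extension to $\mathbb R^d$ whose gradient is $\epsilon$-Lipschitz and equals $G$ on $E$.

### A.2 Proof of Thm. 4.2

We first construct a potential that is locally symmetric under rotations of $V$ around many points at once.

**Lemma A.1.** *Let $\Lambda\subset\mathbb R^d$ be finite and let $r,\epsilon>0$. Suppose that*
$$\|\Pi(s-t)\|+8\epsilon r\le\epsilon\|s-t\|\quad\text{for all distinct }s,t\in\Lambda.\tag{A.4}$$
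*Then there is a smooth $\psi$ with $\|\nabla^2\psi-I\|\le\epsilon$ everywhere and*
$$\psi(t+z)=\tfrac12\|z+\Pi^\perp t\|^2\quad\text{for all }t\in\Lambda,\ \|z\|\le r.\tag{A.5}$$

*Proof.* By (A.4), the balls $B(t,2r)$ are disjoint. On $B(t,2r)$ set
$$u(x)=\tfrac12\|\Pi t\|^2-\langle\Pi t,x\rangle,\qquad G(x)=-\Pi t.$$
For two points in the same ball, the left side of (A.3) vanishes and the right side is nonnegative.

Now let $x=s+x'$ and $y=t+y'$, where $s\ne t$ and $\|x'\|,\|y'\|<2r$. Put $p=\|\Pi(s-t)\|$. The left side of (A.3) equals $\frac12\langle\Pi(s-t),x'+y'\rangle$, which is at most $2rp$. So (A.3) follows from
$$p^2+8\epsilon rp\le(p+4\epsilon r)^2\le\epsilon^2(\|s-t\|-4r)^2\le\epsilon^2\|x-y\|^2.$$

Extend $u$ by Wells's theorem. Convolve it with a smooth, even probability density supported in $B(0,r)$. The result $\bar u$ is smooth and has $\|\nabla^2\bar u\|\le\epsilon$. It equals $u$ within distance $r$ of each $t\in\Lambda$, since $u$ is affine on $B(t,2r)$. Take $\psi(x)=\frac12\|x\|^2+\bar u(x)$, which equals $\frac12\|x-\Pi t\|^2$ there. ∎

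Both parts of the theorem use the map
$$h(z)=O_{\pi\chi(\|z\|/r)}\,z.$$
It rotates each sphere about the origin, so it is a smooth volume-preserving diffeomorphism. It is the identity outside $B(0,r)$.

Suppose that (A.5) holds for $t=-w$, and let $P$ have density proportional to $e^{-\psi}$. On $B(0,r)$ we have $\psi(z-w)=\frac12\|z-\Pi^\perp w\|^2$, which is invariant under every $O_\theta$. Hence
$$h_\#P_w=P_w.\tag{A.6}$$

**Part (a).** Let $V$ attain $\sigma_2(S)$, and choose $\epsilon'\in(\sigma_2(S),\epsilon)$. Take $r$ so small that $2r<\operatorname{dist}(w_*,S)$ and that (A.4) holds for $\Lambda=-S$ with $\epsilon'$ in place of $\epsilon$. Let $\psi$ be given by the lemma.

Choose $v\in V$ with $\|v\|=r/2$, so that $h(v)=-v$. We can arrange that $\psi(v-w_*)\ne\psi(-v-w_*)$. If necessary, add a smooth bump supported in $B(v-w_*,r/2)$, nonzero at the center, with Hessian norm at most $\epsilon-\epsilon'$. This ball misses every $B(-w,r)$ with $w\in S$, so (A.5) is unaffected.

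Then $P\in\mathcal P_\epsilon$, and (A.6) holds for all $w\in S$. The continuous densities of $P_{w_*}$ and $h_\#P_{w_*}$ differ at $-v$.

**Part (b).** Let $V$ attain $\sigma_2(S\cup\{w_*\})=\epsilon-\gamma$. Set $r=\gamma\Delta/9$, and choose $\mu\in V$ with $\|\mu\|=r/4$. Translate all shifts so that $w_*=\mu$.

We check (A.4) for $\Lambda=(-S)\cup\{0\}$. For two points of $-S$, it follows from $8r\le\gamma\Delta$. For $w\in S$ we have $w\ne0$ and
$$\|\Pi w\|+8\epsilon r\le(\epsilon-\gamma)\|w-\mu\|+\tfrac r4+8r\le\epsilon\|w-\mu\|-\tfrac r4\le\epsilon\|w\|.$$
The lemma gives $P\in\mathcal P_\epsilon$ satisfying (A.6) for all $w\in S$. By (A.5) at $t=0$, its potential is minimized at $0$.

Let $E=B(\mu,r/4)$. By (A.1) and Markov's inequality,
$$P_\mu(E)\ge1-\frac{16d}{(1-\epsilon)r^2}.$$
Since $E\subset B(0,r/2)$, its image $h(E)=B(-\mu,r/4)$ is disjoint from $E$. Thus $h_\#P_\mu(E)\le1-P_\mu(E)$, and the gap is at least $2P_\mu(E)-1$. ∎

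### A.3 Proof of Thm. 4.3

**Step 1: density ratios separate points.** For shifts $w,w'$, put $x=w-w'$ and $\ell=dP_w/dP_{w'}$. For all $z$ and $v$,
$$\log\ell(z+v)-\log\ell(z)=\int_0^1\!\!\int_0^1v^\top\nabla^2\psi(z-w+sv+tx)\,x\;ds\,dt.$$
The right side is within $\epsilon\|v\|\|x\|$ of $\langle v,x\rangle$. Therefore
$$\ell(z+v)=\ell(z)\quad\Longrightarrow\quad|\langle v,w-w'\rangle|\le\epsilon\|v\|\|w-w'\|.\tag{A.7}$$
By (i), if the equality holds for all $w,w'\in W\mathcal C$, then $v=0$.

**Step 2: the two models translate points in the same way.** The measure $P$ is equivalent to Lebesgue measure. Agreement on $\mathcal C$ therefore shows that the injective Borel map $h=\tilde f^{-1}\circ f$ is defined almost everywhere. It also gives $h_\#P_{Wa}=\tilde P_{\tilde Wa}$ for $a\in\mathcal C$.

Fix $b\in\mathcal B$. If $a\in\mathcal C$ and $Z\sim P_{Wa}$, then $\tilde f(h(Z)+\tilde Wb)$ has law $f_\#P_{W(a+b)}$, by agreement at $a+b$. Hence
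$$T(z)=f^{-1}\big(\tilde f(h(z)+\tilde Wb)\big)-Wb\tag{A.8}$$
is defined almost everywhere, is injective, and preserves $P_{Wa}$ for every $a\in\mathcal C$. By (A.2) and Step 1, $T(z)=z$ almost everywhere. So for almost every $z$,
$$f(z+Wb)=\tilde f(h(z)+\tilde Wb),\qquad\text{equivalently}\qquad h(z+Wb)=h(z)+\tilde Wb.\tag{A.9}$$

**Step 3: extension to $\Gamma$.** Consider the set of $b\in\mathbb R^K$ for which (A.9) holds almost everywhere. The second form shows that it is a group. The first form and continuity of the decoders show that it is closed under limits of sequences. So it contains $\Gamma$. Substituting $Z\sim P_{Wa}$ in (A.9) gives agreement at $a+b$ for all $a\in\mathcal C$ and $b\in\Gamma$.

Suppose that $\Gamma=\mathbb R^K$. Choose $z_0$ at which (A.9) holds for all rational $b$. By continuity,
$$f(z_0+Wb)=\tilde f(h(z_0)+\tilde Wb)\quad\text{for all }b\in\mathbb R^K.$$
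Both decoders are injective, so $\ker W=\ker\tilde W$. By (i), $W$ is onto. Hence $\tilde W=QW$ with $Q$ invertible, and $f(z)=\tilde f(Q(z-z_0)+h(z_0))$ for all $z$. ∎

### A.4 Proof of Thm. 4.4

**Part (a).** Let $V$ be a uniformly random plane. For a fixed unit vector $x$, the variable $\|\Pi_Vx\|^2$ has the $\mathrm{Beta}(1,(d-2)/2)$ distribution. Thus
$$\Pr(\|\Pi_Vx\|\ge\epsilon)=(1-\epsilon^2)^{(d-2)/2}.$$
Put $L=(1-\epsilon^2)^{-(d-2)/4}>1$, so that this probability is $L^{-2}$. The training and test shifts form at most $L(L+1)/2<L^2$ pairs. By a union bound, some $V$ satisfies $\|\Pi_V(s-t)\|<\epsilon\|s-t\|$ for all of them.

**Part (b).** Put $\alpha=\arccos\epsilon$ and $\eta=\alpha/(4d)$. Split $\mathbb R^d$ into two orthogonal factors of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$.

Consider the unit sphere of a factor of dimension $k$. A cap of angular radius $\beta\le\pi/2$ projects onto a $(k-1)$-dimensional ball of radius $\sin\beta$. The volume of the unit $k$-ball is at most twice that of the unit $(k-1)$-ball. So the cap has normalized measure at least $(\sin\beta)^{k-1}/(2k)$. For $\beta=\alpha-3\eta$, concavity of the sine bounds this below by
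$$\frac{(1-3/(4d))^{k-1}(\sin\alpha)^{k-1}}{2k}\ge\frac{(\sin\alpha)^{k-1}}{4k}=:p.$$

Take an angular $\eta$-net of the sphere of size at most $(C/\eta)^k$, and draw $n$ independent uniform points. A given net point is farther than $\alpha-3\eta$ from all of them with probability at most $e^{-np}$. A union bound therefore gives a set of size
$$n\le1+p^{-1}k\log(C/\eta)\le Cd^3(\sin\alpha)^{-k}$$
that comes within angle $\alpha-2\eta$ of every unit vector. Call these sets $U_1$ and $U_2$ for the two factors.

Let $\Theta$ be an $\eta$-net of $[0,\pi/2]$ with $|\Theta|\le Cd/\sin\alpha$. Define
$$\mathcal C=\{(x\cos\theta,0):x\in U_1,\ \theta\in\Theta\}\ \cup\ \{(0,-y\sin\theta):y\in U_2,\ \theta\in\Theta\}.$$
Its secants include all the unit vectors $(x\cos\theta,y\sin\theta)$. Any unit vector $v\in\mathbb R^d$ can be written as $(v_1\cos\varphi,v_2\sin\varphi)$ with unit $v_1,v_2$ and $\varphi\in[0,\pi/2]$. Choose $x,y,\theta$ nearest to $v_1,v_2,\varphi$. The inner product of $v$ with the resulting secant is at least
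$$\cos(\alpha-2\eta)\cos(\theta-\varphi)\ge\cos(\alpha-2\eta)\cos\eta\ge\cos(\alpha-\eta)>\epsilon.$$
Hence $\sigma_1(W\mathcal C)=\sigma_1(\mathcal C)>\epsilon$ for every orthogonal $W$. Moreover, $|\mathcal C|\le Cd^4(\sin\alpha)^{-(d+3)/2}$.

Take $\mathcal B=\{e_1,\dots,e_d,\omega\}$, where $1,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $\Gamma=\mathbb R^d$. Thm. 4.3 applies to the design $\mathcal C\cup(\mathcal C+\mathcal B)$, which has at most $(d+2)|\mathcal C|$ labels. Since $\sin\alpha=\sqrt{1-\epsilon^2}$, this proves (b).

For a known $W$ of rank $d$, as in Remark 4.5, replace $\mathcal C$ by a set of preimages under $W$ and use $K+1$ translations. ∎

### A.5 Proof of Thm. 4.7

For $1\le m\le d$, write $\tau=\tau(d,m)$ and $\Sigma=\sum_{k=1}^d1/\min(k,m)$. We have $\max(d/m,\log m)\le\Sigma\le d/m+\log m$, and so $\tau^{-2}/2\le\Sigma\le\tau^{-2}$. We claim that
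$$\sigma_1(\mathcal H_m)\ge\tau,\qquad\sigma_2(\mathcal H_m)<10\tau.\tag{A.10}$$

For the first bound, let the unit vector $v$ attain $\sigma=\sigma_1(\mathcal H_m)$. Let $v_1^*\ge\dots\ge v_d^*$ be its absolute coordinates in decreasing order. For $k\le m$, the sign vector on its $k$ largest absolute coordinates is a secant of $\mathcal H_m$. Hence $kv_k^*\le\sigma\sqrt k$. This gives $v_k^*\le\sigma/\sqrt{\min(k,m)}$ for all $k$, and so $1\le\sigma^2\Sigma$. This argument works in every dimension.

For the second bound, let $g=(\min(k,m)^{-1/2})_{k\le\lfloor d/2\rfloor}$. Its entries are nonincreasing, so $\|g\|^2\ge\Sigma/3\ge\tau^{-2}/6$. Let $V$ be spanned by two copies of $g$ with disjoint supports. A secant $x$ has $j\le2m$ nonzero entries, all equal to $\pm1$. Its inner product with either copy has absolute value at most $\sum_{k\le j}\sqrt{2/k}\le2\sqrt{2j}$. Thus $\|\Pi_Vx\|^2\le96\tau^2\|x\|^2$.

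**Part (a).** We have $\sigma_2(W\mathcal A)\le\sigma_2(\mathcal H_m)<\epsilon$, and $W$ is invertible. Apply Thm. 4.2(a).

**Part (b).** Fix $i$, and let $\mathcal C_i=\{a\in\mathcal H_{m-1}:a_i=0\}$. Both $\mathcal C_i$ and $\mathcal C_i+e_i$ lie in $\mathcal H_m$. Hence the map $T$ in (A.8), with $b=e_i$, preserves $P_{Wa}$ for all $a\in\mathcal C_i$. Here $h$ is a homeomorphism of $\mathbb R^d$, so $T$ is an orientation-preserving homeomorphism. By continuity, (A.2) holds at every point.

The first bound in (A.10), in dimension $d-1$, applies to $W\mathcal C_i$ inside the hyperplane $(We_i)^\perp$. Also,
$$\tau(d-1,m-1)\ge\tau(d,m)/\sqrt2>\epsilon.$$
By (A.7), the displacement $T(z)-z$ can lie in this hyperplane only if it is zero.

Suppose that $T$ is not the identity, and let $U$ be a component of the open set $\{z:T(z)\ne z\}$. Then $\langle We_i,T(z)-z\rangle$ is nonzero and of constant sign on $U$.

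As observed by Brown and Kister [12], $T(U)=U$. We include a proof. Otherwise $T(U)$ is a different component. The map that equals $T$ on $U$ and the identity elsewhere is continuous, because $T$ fixes $\partial U$, and it is proper. Its image misses $U$, so its degree is 0. But each point of $T(U)$ has exactly two preimages, both of local degree $+1$. This is a contradiction.

Since $T$ preserves both $P$ and $U$,
$$\int_U\langle We_i,T(z)-z\rangle\,dP(z)=0,$$
which contradicts the constant sign. So $T$ is the identity, and (A.9) holds for $b=e_i$. This is true for every $i$. Step 3 of A.3, with $a=0$, gives agreement on $\mathbb Z^d$. ∎

### A.6 Proof of Thm. 4.9

Let $\eta=c_0\epsilon$, where $c_0\le1/4$ is a small absolute constant. The constants in the derivative bounds below do not depend on $c_0$. Assume that $\eta\sqrt d\ge16$, and put $\rho=\eta R\sqrt d\ge16R$. We prove the theorem with $c=c_0^2/64$.

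Translate all shifts so that the test shift is $0$. Every training shift $w$ then satisfies
$$w\in R\mathbb Z^d,\qquad\|w\|\le\rho/4,\qquad\|(w_1,w_2)\|\ge R.\tag{A.11}$$

**Step 1: a coordinate that lattice shifts leave unchanged.** Let $V$ be spanned by the indicators of two disjoint blocks of $n=\lfloor(d-2)/2\rfloor$ coordinates from $\{3,\dots,d\}$. Then $\|\Pi x\|\le\|x\|_1/\sqrt n$.

Fix a smooth $s:\mathbb R\to\mathbb R$ with $s(t+1)=s(t)+1$ and $s=0$ on $[-1/4,1/4]$. Define
$$F(z)=\Pi\big(R\,s(z_i/R)\big)_{i=1}^d.$$
Then $F(0)=0$, and $F(z-w)=F(z)-\Pi w$ for $w\in R\mathbb Z^d$.

If $\|z\|\le4\rho$, at most $256\eta^2d$ coordinates of $z$ exceed $R/4$ in absolute value. Only these contribute to $DF(z)$. By Cauchy–Schwarz, on this ball,
$$\|DF\|\le C\eta,\qquad\|D^2F\|\le\frac C{R\sqrt n}\le\frac{C\eta}\rho.$$

Let $y\in V^\perp$ with $\|y\|<3\rho$. For small $c_0$, the map $x\mapsto F(y+x)$ is a contraction of $\{x\in V:\|x\|\le\rho\}$ into its interior. Its fixed point $g(y)$ is smooth in $y$ by the implicit function theorem, and $g(0)=0$. Differentiating $g(y)=F(y+g(y))$ once and twice gives
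$$\|Dg\|\le C\eta,\qquad\|D^2g\|\le C\eta/\rho,\qquad\|g\|\le C\eta\rho\le\rho/8.\tag{A.12}$$

On the cylinder $\|\Pi^\perp z\|<3\rho$, use the volume-preserving coordinates
$$y=\Pi^\perp z,\qquad\xi=\Pi z-g(y).$$
Let $\|y\|\le\rho/2$ and let $w$ satisfy (A.11). The vector $g(y)-\Pi w$ has norm less than $\rho$ and solves the fixed-point equation at $y-\Pi^\perp w$. By uniqueness, it equals $g(y-\Pi^\perp w)$. So in these coordinates, $z\mapsto z-w$ is the map
$$(y,\xi)\mapsto(y-\Pi^\perp w,\ \xi).\tag{A.13}$$

**Step 2: the base distribution.** Put $\zeta=(y_1,y_2,\xi)\in\mathbb R^2\times V$, and note that $y_1=z_1$ and $y_2=z_2$. Choose $\mu\in V$ with $\|\mu\|=\eta R$. Define
$$\phi(\zeta)=\langle\mu,\xi\rangle\,\chi(2\|\zeta\|/R),\qquad u(z)=\tfrac12\|g(y)\|^2-\langle\Pi z,g(y)\rangle-\phi(\zeta).$$
For $j=0,1,2$, we have $\|D^j\phi\|\le C\eta R^{2-j}$. Together with (A.12) and $R\le\rho$, this gives $\|D^ju\|\le C\eta\rho^{2-j}$ on $\|z\|\le2\rho$. Therefore
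$$\psi(z)=\tfrac12\|z\|^2+\chi\big(\|z\|/(2\rho)\big)\,u(z)$$
is smooth on $\mathbb R^d$, and $\|\nabla^2\psi-I\|\le C\eta\le\epsilon$ for small $c_0$. Let $P\in\mathcal P_\epsilon$ be the corresponding distribution. On $\|z\|\le\rho$,
$$\psi=\tfrac12\|y\|^2+\tfrac12\|\xi\|^2-\phi(\zeta).\tag{A.14}$$

**Step 3: invariance of the training distributions.** Define
$$h(y,\xi)=(y,O_\theta\xi),\qquad\theta=\pi\,\chi(2\|\zeta\|/R)\,\chi(2\|y\|/\rho).$$
The angle depends on $\xi$ only through $\|\xi\|$, and it vanishes outside the compact set $D=\{\|y\|\le\rho/2,\ \|\zeta\|\le R/2\}$. Extended by the identity, $h$ is a smooth volume-preserving diffeomorphism of $\mathbb R^d$ that maps $D$ onto itself.

For $z\in D$ we have $\|z\|\le\rho/2+R/2+\rho/8\le3\rho/4$. By (A.11), every training shift $w$ then satisfies $\|z-w\|\le\rho$, and the term $\phi$ vanishes at $z-w$. By (A.13) and (A.14),
$$\psi(z-w)=\tfrac12\|y-\Pi^\perp w\|^2+\tfrac12\|\xi\|^2\qquad(z\in D).$$
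This expression is invariant under $h$. Hence $h_\#P_w=P_w$.

**Step 4: the gap.** The test distribution is $P$ itself. Let
$$E=\{\|y\|<\rho/4,\ \|\zeta-(0,0,\mu)\|<\eta R\}\subset D.$$
Since $\eta\le1/8$, we have $\theta=\pi$ on $E$. So $\|\xi+\mu\|<\eta R$ on $h(E)$, and $h(E)$ is disjoint from $E$.

By (A.14), the gradient of $\psi$ vanishes at $(y,\xi)=(0,\mu)$, which is the point $z=\mu$. By (A.1),
$$P(B(0,\rho))\ge1-8d/\rho^2=1-8/(\eta R)^2.$$

Let $\nu$ be the distribution on all of $V^\perp\times V$ whose potential is the right side of (A.14). For small $c_0$, this potential is $\frac12$-strongly convex, with minimizer $(0,\mu)$. The marginal of the four-dimensional variable $\zeta$ has potential $\frac12\|\zeta\|^2-\phi(\zeta)$, which is also $\frac12$-strongly convex. By (A.1),
$$\mathbb E_\nu\|y\|^2\le2d,\qquad\mathbb E_\nu\|\zeta-(0,0,\mu)\|^2\le8.$$
Hence $\nu(E)\ge1-40/(\eta R)^2$.

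The densities of $P$ and $\nu$ are proportional on $B(0,\rho)$, which contains $E$. Thus
$$P(E)\ge P(B(0,\rho))\,\nu(E)\ge1-48/(\eta R)^2.$$
The gap is at least $2P(E)-1\ge1-96/(c_0\epsilon R)^2$. ∎

### A.7 Proof of Prop. 4.10

Replacing a label coordinate $a_k$ by $1-a_k$ changes the sign of a column of $W$ and translates all shifts. We may therefore assume that $a_{\rm test}=\mathbf 1$.

The functions $s\mapsto\log(1+ks)$, $k=1,\dots,d$, are linearly independent on $(0,\infty)$, since their derivatives have distinct poles. So there are $s_1,\dots,s_d>0$, necessarily distinct, for which the matrix $W_{jk}=-\log(1+ks_j)$ is invertible.

Work in the coordinates $y_j=e^{z_j}$ on the open positive orthant. At label $a$, these are independent gamma variables with rates $\lambda_j(a)=\prod_k(1+ks_j)^{a_k}$. Their density is proportional to
$$p(y)\,e^{-\langle\lambda(a)-\mathbf 1,\,y\rangle},\qquad p(y)=\prod_j\max(y_j,0)^{\kappa-1}e^{-y_j}.$$

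The vectors $s^{(i)}=(s_j^i)_{j=1}^d$, $i=1,\dots,d$, form a basis by the Vandermonde determinant. Choose $v\ne0$ orthogonal to the first $d-1$ of them. It is then not orthogonal to $s^{(d)}$. For binary $a\neq0$, the entry $\lambda_j(a)-1$ is a polynomial in $s_j$ of degree $\sum_ka_k$ with no constant term. Hence, among binary labels,
$$\langle\lambda(a)-\mathbf 1,v\rangle=0\quad\Longleftrightarrow\quad a\ne\mathbf 1.$$

Since $v\perp s^{(1)}$, it has entries of both signs. Lines parallel to $v$ therefore meet the orthant in segments that are bounded, locally uniformly in the line. On each segment, all training labels give the same conditional law. Its distribution function is
$$H(y)=\frac{\int_{-\infty}^0p(y+tv)\,dt}{\int_{-\infty}^\infty p(y+tv)\,dt}.$$
Because $\kappa>3$, the function $p$ is $C^2$ on $\mathbb R^d$. So $H$ is $C^2$ on the orthant, and $\partial_vH>0$ there.

Let $h(y)$ be the point of the same segment with $H(h(y))=1-H(y)$. By the implicit function theorem, $h$ is a $C^2$ involution. It preserves each segment and its conditional law, so it preserves every training distribution.

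The density ratio of the test distribution to the control is strictly monotone along each segment, and $h$ fixes only one point of each segment. By (A.2), $h$ does not preserve the test distribution. ∎
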